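# Crowdsourcing with Colluding Annotators: A Sharp Computational Threshold and the Optimality of Pairwise Co-occurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Dawid-Skene (D&S) model, collecting $\ell$ labels per item reduces the labeling error as $e^{-\Theta(\ell)}$. This work asks what remains of that guarantee when a fraction $\varepsilon$ of the $M$ annotators collude arbitrarily. Items are assigned at random, and the honest annotators have unknown multi-class confusion matrices that favor the true class by a margin $\gamma$.

The exponential rate remains attainable in principle for every $\varepsilon<1/2$, and in polynomial time if also $\varepsilon<2\gamma/(1+\gamma)$. For every $\varepsilon<1/2$, one semidefinite program attains error $O(1/\ell)$, relying only on the pairwise co-occurrences of honest responses. Its order-$2t$ version attains $O(\ell^{-t})$ from $\widetilde O(M^t)$ items.

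For $\varepsilon>2\gamma/(1+\gamma)$, we construct an attack that leaves all low-order co-occurrences exactly unchanged. It gives matching lower bounds for statistical query algorithms and, under a planted constraint satisfaction hypothesis, for all polynomial-time algorithms. We prove the corresponding low-degree hardness unconditionally. Under the hypothesis, with $M^a$ items and $1<a<3/2$, error $\alpha$ costs $\Theta(\log(1/\alpha))$ labels per item in principle but $\Theta(1/\alpha)$ in polynomial time.

## 1 Introduction

Crowdsourcing obtains accuracy through redundancy. When annotators err independently, as in the D&S model [2], redundancy is cheap: $O(\log(1/\alpha))$ labels per item give error $\alpha$, even if the annotators' skills are unknown [3, 4].

Ibrahim and Fu [1], building on [5], argued that the model should be learned from *pairwise co-occurrences* of responses, because third-order statistics need too many samples. They also proposed a criterion that downweights outlying co-occurrences. A natural source of such outliers is collusion, whether among human workers [6, 7] or language-model judges [10]. This raises two challenges.

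1. **Robustness Challenge.** Colluders need not create outliers. They can imitate honest co-occurrences and coordinate on a few items. What labeling accuracy can second-order information still guarantee?
2. **Computational Challenge.** Any coordination leaves a trace at a sufficiently high order. Can an efficient algorithm exploit that trace and outperform second-order methods?

### 1.1 Contributions

**Aggregation with Optimal Breakdown Point.** We formulate label integration as a symmetric zero-sum game. Its semidefinite relaxations tolerate every $\varepsilon<1/2$, for any number of classes, without gold labels or initialization (Theorem 1).

**Exponential Accuracy below a Threshold.** When in addition $\varepsilon<\varepsilon^\star:=2\gamma/(1+\gamma)$, a polynomial-time algorithm attains the exponential rate (Theorem 2). The threshold is twice the breakdown point of majority voting.

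**Matching Lower Bounds.** Above $\varepsilon^\star$, colluders can disguise a fraction $\Omega((\gamma^2\ell)^{-p/2})$ of the items without changing any co-occurrence of order at most $p$ (Theorem 3).

The table gives the resulting worst-case errors as $M\to\infty$, with $N=M^a$ items and $t<a<t+1/2$ for an integer $t\ge1$.

| Colluding fraction | Unlimited computation | Polynomial time |
|---|---|---|
| $\varepsilon<\min\{\varepsilon^\star,1/2\}$ | $e^{-\Theta(\ell)}$ | $e^{-\Theta(\ell)}$ |
| $\varepsilon^\star<\varepsilon<1/2$ | $e^{-\Theta(\ell)}$ | $\Theta(\ell^{-t})$ |
| $\varepsilon\ge1/2$ | $\Theta(1)$ | $\Theta(1)$ |

The lower bound in $\Theta(\ell^{-t})$ assumes Hypothesis 1 below. Everything else in the table is unconditional.

**Notation.** The recurring symbols are collected in Appendix A.

## 2 Background

### 2.1 Dawid-Skene Model with Collusion

There are $N$ items with arbitrary unknown labels $y_n\in[K]$, and $M\ge2$ annotators. Each annotator is assigned each item independently with probability $q=\ell/M$, where $1\le\ell\le M$. Thus $\ell$ is the mean number of labels per item, and $d=qN$ is the mean workload.

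Set $X^\circ_{nm}=0$ if item $n$ is not assigned to annotator $m$. Otherwise, draw $X^\circ_{nm}$ independently from column $y_n$ of an unknown confusion matrix $A_m$.

An adversary sees the labels and $X^\circ$. It selects a set $\mathcal B$ of at most $\varepsilon M$ annotators and rewrites their responses to their assigned items. The aggregator sees only the resulting array $X$. We write $\mathcal H=[M]\setminus\mathcal B$ and

$$\mathsf{err}=\frac1N\,|\{n:\widehat y_n\ne y_n\}|,\qquad \mu_m(k,j)=A_m(k,k)-A_m(j,k).$$

**Assumption 1 (Individual margin).** $\mu_m(k,j)\ge\gamma>0$ for all $m$ and $k\neq j$.

Theorem 1 needs only the following weaker condition, which admits some spammers and class specialists.

**Assumption 2 (Collective margin).** There is $\Gamma>0$ such that $\sum_mw_m\mu_m(k,j)\ge\Gamma M$ for all $k\ne j$ and all $w\in[0,1]^M$ with $\sum_mw_m\ge(1-2\varepsilon)M$.

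Assumption 1 implies Assumption 2 with $\Gamma=(1-2\varepsilon)\gamma$.

**Remark 1.** Three limits apply to every aggregator.

- If $\varepsilon\ge1/2$, half of the crowd can follow a second, equally plausible labeling.
- For fixed $\ell$, about an $e^{-\ell}$ fraction of the items receive no label.
- With probability at least $1/2$, the adversary can take over everyone assigned to $\lfloor\varepsilon M/2\ell\rfloor$ given items. This costs an error of order $\varepsilon/d$.

Hence the best possible rate has the form $e^{-\Theta(\ell)}+\Theta(1/d)$.

### 2.2 Related Work - From EM to Adversarial Annotators

Without collusion, message passing [3] and spectrally initialized EM [4] attain exponentially small error.

With collusion, Kleindessner and Awasthi [6] consistently estimate error probabilities in the one-coin model when almost half of the annotators are arbitrary. Ma and Olshevsky [7] estimate one-coin skills by robust rank-one completion. Traganitis and Giannakis [8] detect adversaries from second-order statistics. Steinhardt, Valiant and Charikar [9] allow an adversarial majority, but use trusted ratings and a budget polynomial in the inverse accuracy. To our knowledge, neither the optimal labeling error under collusion nor a computational obstruction to attaining it was known.

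In community detection, optimal accuracy is efficiently attainable under limited corruption [11, 12]. Our results are closer to the trade-offs for Gaussian mixtures and robust moment estimation, where moment matching gives lower bounds [13] and sum-of-squares relaxations give algorithms [14, 15]. We use both ideas. The additional difficulty here is that the adversary controls the same minority of coordinates in every sample and must leave the law of the other coordinates intact.

### 2.3 Recent Development - Co-occurrence Imputation

Under the D&S model with class prior $\lambda$, the co-occurrence of annotators $m$ and $j$ is $R_{m,j}=A_m\mathsf{Diag}(\lambda)A_j^\top$. The method in [1] imputes the missing blocks, applies symmetric nonnegative matrix factorization (SymNMF), and labels each item using the fitted model. Its robust variant minimizes $\sum\|\widehat R_{m,j}-U_mU_j^\top\|_{\rm F}$. Its other variant uses *designated* annotators whose assignments the requester controls.

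The guarantees in [1] concern sampling noise. Under the attack in Section 3.3, no block is an outlier, so block-level robustness gives no protection. Control over assignments does help, as Section 3.4 shows.

## 3 Proposed Approach

Call a pair $(w,z)$ a *proposal* if $z\in[K]^N$ is a labeling and $w\in\{0,1\}^M$ marks at least $(1-\varepsilon)M$ trusted annotators. Put

$$b_{nm}(k,j)=\mathbb I[X_{nm}=k]-\mathbb I[X_{nm}=j].$$

We compare two proposals by the net vote of the annotators *whom both trust*:

$$\sum_{n,m}w_mw'_m\,b_{nm}(z_n,z'_n).$$

When one proposal is the truth $(\mathbf 1_{\mathcal H},y)$, this jury is entirely honest and has at least $(1-2\varepsilon)M$ members. The payoff is antisymmetric, so some mixture of proposals loses to no opponent. In particular, that mixture does not lose to the truth.

This construction follows the tradition of test-based estimators [16] and maximal lotteries [17]. Antisymmetry also survives convex relaxation, which makes the approach tractable.

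### 3.1 The Trust Game

A *level-$t$ pseudo-measure* is a linear functional on polynomials of degree at most $2t$ in $w$, modulo $w_m^2=w_m$, that is nonnegative on squares of polynomials of degree at most $t$.

A *strategy* is a family $\mathbf L=(L_{nk})_{n\in[N],k\in[K]}$ of such functionals. With $\pi_{nk}=L_{nk}[1]$, it must satisfy

$$\sum_kL_{nk}=L\ \text{ for all }n,\qquad L[1]=1,\qquad \sum_mL_{nk}[w_m]\ge(1-\varepsilon)M\pi_{nk}. \tag{1}$$

Here $L$ is a relaxed distribution over trusted sets, and each item splits it among the classes. Define

$$\Phi(\mathbf L,\mathbf L')=\sum_{n,m,k,j}L_{nk}[w_m]\,L'_{nj}[w_m]\,b_{nm}(k,j).$$

The strategy set is compact and convex, and $\Phi$ is bilinear and antisymmetric. By the minimax theorem, there is a strategy with

$$\Phi(\mathbf L,\mathbf L')\ge0\quad\text{for every strategy }\mathbf L'. \tag{2}$$

The *level-$t$ estimator* finds such an $\mathbf L$ and returns $\widehat y_n\in\arg\max_k\pi_{nk}$. At $t=M$, pseudo-measures are ordinary measures, and we call the game *exact*.

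**Theorem 1.** *Let $0<\varepsilon<1/2$ and suppose Assumption 2 holds. For every labeling and every adversary:*

*(a) The level-1 estimator satisfies, with an absolute constant $C$,*

$$\mathbb E\,\mathsf{err}\le \frac{CK}{\Gamma^2}\Big(\frac1\ell+\frac1d\Big).$$

*(b) The level-$t$ estimator satisfies*

$$\mathbb E\,\mathsf{err}\le \frac{C_tK}{(\Gamma^2\ell)^t}\Big(1+\frac{M^t\log^{t+1}(MN)}{N}\Big).$$

*(c) With probability at least $1-Ke^{-M}$, the exact estimator satisfies*

$$\mathsf{err}\le32K\Big(e^{-\Gamma^2\ell/16}+\frac1{\Gamma^2d}\Big).$$

The proof is in Appendix B. The noise enters part (a) only through the empirical pairwise co-occurrences of the centered D&S responses. Part (b) uses co-occurrences of order up to $2t$.

**Complexity.** At level $t$, a strategy consists of $NK$ positive semidefinite matrices of order at most $(M+1)^t$. An equal split of the product Bernoulli$(1-\varepsilon/2)$ measure is strictly feasible. For fixed $t$, the ellipsoid method [28] therefore solves (2) to any inverse-polynomial slack $s$ in polynomial time. The slack adds at most $4s/(\Gamma\ell)$ to the bound on the number of mistakes, and we ignore it. The exact game is a linear program with $O(NK2^M)$ variables.

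### 3.2 Exponential Accuracy by Annotator Removal

Consider a binary crowd in which every honest annotator has margin $\gamma$. Colluders can overturn a typical majority when $\varepsilon>(1-\varepsilon)\gamma$. To make the overturned tally look *typical of the wrong class*, they need

$$\varepsilon-(1-\varepsilon)\gamma\ge\gamma,$$

which is $\varepsilon\ge\varepsilon^\star$. Below $\varepsilon^\star$, attacked items have narrow tallies, and these items can expose the colluders.

Let $\omega=(2\gamma-\varepsilon(1+\gamma))/5$. For a small constant $\theta>0$, set

$$n_\theta=\frac{2\,(2M+Ne^{-\theta^2\ell/4})}{\theta^2\ell}. \tag{3}$$

Start from $\mathcal S=[M]$ and repeat the following steps.

1. Call item $n$ *clear*, with winner $k$, if $\sum_{m\in\mathcal S}b_{nm}(k,j)\ge q(\gamma|\mathcal S|-\omega M)$ for all $j\ne k$. Let $\mathcal D$ be the set of unclear items.
2. If $|\mathcal D|<n_\theta$, output a winner for each clear item, label the rest arbitrarily, and stop.
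3. Run the level-1 estimator on $\mathcal D$ with all $M$ annotators, obtaining labels $z_n$. For each $n\in\mathcal D$, choose $j_n\neq z_n$ for which the inequality in Step 1 fails with $k=z_n$.
4. Compute $s_m=(q|\mathcal D|)^{-1}\sum_{n\in\mathcal D}b_{nm}(z_n,j_n)$. Remove from $\mathcal S$ every $m$ with $s_m<\gamma-\omega/2$. If there is none, stop with arbitrary labels.

**Theorem 2.** *Suppose Assumption 1 holds and $0<\varepsilon<\min\{\varepsilon^\star,1/2\}$. There are $\theta,c,C>0$, depending only on $K,\gamma,\varepsilon$, such that this polynomial-time algorithm satisfies*

$$\mathsf{err}\le C\,(e^{-c\ell}+1/d)$$

*against every adversary, with probability at least $1-(K+1)e^{-M}$.*

The proof is in Appendix C. By Remark 1, the bound is optimal up to the constants.

### 3.3 A Co-occurrence-Preserving Attack

A *statistical query (SQ) aggregator* [19] adaptively chooses functions of one item's response vector, with values in $[-1,1]$. It receives their population means up to a tolerance and then outputs a rule for labeling an item. This covers the population versions of co-occurrence methods, tensor methods, EM and gradient descent.

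A statistic of $N$ items has *degree at most $J$* if it is a sum of terms, each depending on at most $J$ items [23].

**Theorem 3.** *Fix $K\ge2$, $0<\beta<\varepsilon<1/2$, an integer $p\ge2$ and $\eta\in(0,1/2)$. Assume one of the following.*

*(i) $2\gamma/(1+\gamma)\le\beta$. In this case, put $r=p+1$.*

*(ii) $K\ge3$, $6\gamma\le\beta$ and $p$ is even. In this case, put $r=p+2$.*

*Let $\Delta=\gamma^2\ell$ and $\nu=\eta/2r$. There are $c,C>0$, depending only on the fixed parameters, such that the following holds for large $M$ whenever $C\le\Delta\le M^\nu$.*

*There are a common confusion matrix satisfying Assumption 1, an attack for each set $\mathcal B$, and a reference law $\mathbf Q$ on response arrays with the properties below. The labels are i.i.d. uniform, and the attack acts independently on each item. We write $\mathbf P$ for the law of $X$ when each annotator joins $\mathcal B$ independently with probability $\beta$.*

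*(a) For every $\mathcal B$, all co-occurrences of order less than $r$ equal their collusion-free values.*

*(b) Every SQ aggregator making at most $\exp(M^\nu/2)$ queries of tolerance $M^{-r/2+\eta}$ has expected error at least $c\Delta^{-p/2}$, for some $|\mathcal B|\le\varepsilon M$ and some valid answers.*

*(c) If $N\le M^{r/2-\eta}$, every statistic $f$ of degree at most $M^\nu$ satisfies*

$$|\mathbb E_{\mathbf P}f-\mathbb E_{\mathbf Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbf Q}f}.$$

*(d) If $N\ge CM\Delta^{p/2-1}$, any aggregator with worst-case expected error at most $c\Delta^{-p/2}$ yields, with polynomial overhead, a test of $\mathbf P$ against $\mathbf Q$ with advantage at least $1/2$.*

The proof is in Appendix D. At $N=M^{r/2-\eta}$, the tolerance in (b) equals $1/N$, the weight of a single item.

Theorem 3 is unconditional. To cover all efficient algorithms, we use the conjectured threshold for planted constraint satisfaction.

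**Hypothesis 1.** Fix $\beta\in(0,1)$, $r\ge3$, and a channel from $\{0,1\}^k$ to a finite set, with all transition probabilities positive. Suppose that, for i.i.d. Bernoulli$(\beta)$ input, every set of $r-1$ input bits is independent of the output.

Hide an i.i.d. Bernoulli$(\beta)$ string of length $M$. A sample consists of $k$ random distinct indices and the channel's output on those bits. Then, for every $\eta>0$, no polynomial-time test distinguishes $M^{r/2-\eta}$ samples, with advantage $1/2$ for all large $M$, from samples whose outputs are drawn independently from the output marginal.

This threshold was identified in [20], and related conjectures and sum-of-squares lower bounds appear in [21, 22]. The hypothesis is usually stated for an unbiased hidden string. We need a biased one, and Theorem 3(c) proves the low-degree version for the instances that we use.

**Corollary 1.** *Assume Hypothesis 1. Fix $K$, $\gamma$, $\varepsilon\in(\varepsilon^\star,1/2)$ and an integer $t\ge1$. Let $N=\lfloor M^a\rfloor$ with $t<a<t+1/2$.*

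*For large fixed $\ell$ and $M\to\infty$, the best worst-case error of a polynomial-time aggregator under Assumption 1 is $\Theta(\ell^{-t})$. The minimax error is $e^{-\Theta(\ell)}$.*

*If $K\ge3$ and $\varepsilon>6\gamma$, the same conclusions hold throughout $t<a<t+1$.*

The proof is in Appendix E. Taking $t=1$ gives a precise sense in which the preference for second-order statistics in [1] is justified. In the multi-class case of the corollary, third-order statistics cannot improve the worst-case rate even when $a>3/2$.

### 3.4 Designated Panels

For a fixed margin, a requester who controls the assignment can avoid the gap. Suppose $\ell$ divides $M$. Split the annotators uniformly at random into panels of size $\ell$, give each panel its own $d$ items, and solve the exact game within each panel.

**Corollary 2.** *Suppose Assumption 1 holds, $\varepsilon<1/2$, and $\mathcal B$ is chosen before the split. The panel scheme runs in time $\mathrm{poly}(N,K,2^\ell)$ and has $\mathbb E\,\mathsf{err}\le C(e^{-c\ell}+1/d)$, where $c,C$ depend only on $K,\gamma,\varepsilon$.*

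The proof is in Appendix E. Error $\alpha$ is thus attainable with $O(\log(1/\alpha))$ labels per item, workload $O(1/\alpha)$, and time polynomial in $N$ and $1/\alpha$.

**Remark 2.** This remedy is inefficient for very weak annotators. Indeed, Theorem 3 includes the case $\ell=M$ and $\gamma=\sqrt{\Delta/M}$, where everyone labels everything and no assignment remains to be designed.

## 4 Conclusion

Collusion by any minority leaves the statistical cost of accuracy logarithmic. Under Hypothesis 1, the cost for efficient algorithms changes from logarithmic to polynomial exactly at $\varepsilon^\star=2\gamma/(1+\gamma)$. Above that threshold, a second-order method has the best efficient rate unless items greatly outnumber annotators.

For binary labels and $t+1/2<a<t+1$, our upper and lower bounds differ by a factor $\sqrt\ell$. Replacing the margin assumptions by a robust form of the sufficiently scattered condition in [1] also remains open. The results are theoretical, and we report no experiments.

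## References

[1] S. Ibrahim and X. Fu, "Crowdsourcing via annotator co-occurrence imputation and provable symmetric nonnegative matrix factorization," ICML, 2021, arXiv:2106.07193.

[2] A. P. Dawid and A. M. Skene, "Maximum likelihood estimation of observer error-rates using the EM algorithm," *Applied Statistics*, 1979.

[3] D. Karger, S. Oh and D. Shah, "Budget-optimal task allocation for reliable crowdsourcing systems," *Operations Research*, 2014.

[4] Y. Zhang, X. Chen, D. Zhou and M. Jordan, "Spectral methods meet EM: A provably optimal algorithm for crowdsourcing," *JMLR*, 2016.

[5] S. Ibrahim, X. Fu, N. Kargas and K. Huang, "Crowdsourcing via pairwise co-occurrences: Identifiability and algorithms," NeurIPS, 2019.

[6] M. Kleindessner and P. Awasthi, "Crowdsourcing with arbitrary adversaries," ICML, 2018.

[7] Q. Ma and A. Olshevsky, "Adversarial crowdsourcing through robust rank-one matrix completion," NeurIPS, 2020.

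[8] P. Traganitis and G. Giannakis, "Detecting adversaries in crowdsourcing," ICDM, 2021.

[9] J. Steinhardt, G. Valiant and M. Charikar, "Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction," NeurIPS, 2016.

[10] I. E. Stan and P. Napoletano, "Counting moves, weighing voices: Bayesian dialectical argumentation for calibrated multi-LLM councils under persistent adversaries," arXiv:2610.02005, 2026.

[11] A. Liu and A. Moitra, "Minimax rates for robust community detection," FOCS, 2022.

[12] S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer, "Optimal robust community detection," arXiv:2611.25157, 2026.

[13] I. Diakonikolas, D. Kane and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," FOCS, 2017.

[14] S. Hopkins and J. Li, "Mixture models, robustness, and sum of squares proofs," STOC, 2018.

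[15] P. Kothari, J. Steinhardt and D. Steurer, "Robust moment estimation and improved clustering via sum of squares," STOC, 2018.

[16] L. Birgé, "Model selection via testing," *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[17] P. Fishburn, "Probabilistic social choice based on simple voting comparisons," *Review of Economic Studies*, 1984.

[18] O. Guédon and R. Vershynin, "Community detection in sparse networks via Grothendieck's inequality," *Probab. Theory Related Fields*, 2016.

[19] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, 1998.

[20] V. Feldman, W. Perkins and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," *SIAM J. Comput.*, 2018.

[21] B. Barak, G. Kindler and D. Steurer, "On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction," ITCS, 2013.

[22] P. Kothari, R. Mori, R. O'Donnell and D. Witmer, "Sum of squares lower bounds for refuting any CSP," STOC, 2017.

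[23] M. Brennan, G. Bresler, S. Hopkins, J. Li and T. Schramm, "Statistical query algorithms and low-degree tests are almost equivalent," COLT, 2021.

[24] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[25] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, 1998.

[26] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[27] J. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," *High Dimensional Probability VII*, 2016.

[28] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

## A Notation

| Notation | Definition |
|---|---|
| $M,N,K$ | numbers of annotators, items and classes |
| $q,\ell,d$ | assignment probability, $qM$ and $qN$ |
| $\mathcal B,\mathcal H$ | colluding and honest annotators |
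| $w_{\mathcal H}$ | $w$ with its coordinates outside $\mathcal H$ set to zero |
| $x_+$ | $\max\{x,0\}$ |
| $b^\circ_{nm}(k,j)$ | $b_{nm}(k,j)$ computed from $X^\circ$ |
| $\Xi^k$, $k\in[K]$ | the matrix with entries $b^\circ_{nm}(k,y_n)-\mathbb Eb^\circ_{nm}(k,y_n)$ |
| $\Xi^0$ | the matrix with entries $\mathbb I[X^\circ_{nm}\ne0]-q$ |
| $\xi^k_n$ | row $n$ of $\Xi^k$ |

## B Proof of Theorem 1

Call an $N\times M$ matrix $\Xi$ a *noise matrix* if $\Xi=Z-\mathbb EZ$, where $Z$ has independent entries in $\{0,\pm1\}$, each nonzero with probability at most $q$. Every $\Xi^k$ is a noise matrix, and none depends on the adversary. We use two lemmas, proved in Appendices F and G.

**Lemma 1.** *Let $\Xi$ be a noise matrix and $0<\theta\le1$. With probability at least $1-e^{-M}$,*

$$\sum_n\big(\langle\xi_n,u\rangle-\theta\ell\big)_+\le\theta\ell\,n_\theta\qquad\text{for all }u\in[-1,1]^M.$$

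**Lemma 2.** *For a noise matrix $\Xi$, let $\Psi_t(\Xi)=\sup_L\sum_nL[\langle\xi_n,w\rangle^{2t}]$, where $L$ ranges over level-$t$ pseudo-measures of mass one. Then*

$$\mathbb E\Psi_1\le C\ell(N+M),\qquad \mathbb E\Psi_t\le C_t\ell^t\big(N+M^t\log^{t+1}(MN)\big).$$

### B.1 Playing against the Truth

Let $L'_{n,y_n}$ be evaluation at $\mathbf 1_{\mathcal H}$, and let $L'_{nj}=0$ for $j\ne y_n$. This is a strategy. Since $X=X^\circ$ on $\mathcal H$, (2) gives

$$0\le\sum_n\sum_{k\ne y_n}\Big(L_{nk}[\langle\xi^k_n,w_{\mathcal H}\rangle]-q\sum_{m\in\mathcal H}L_{nk}[w_m]\,\mu_m(y_n,k)\Big).$$

Both $w_m$ and $1-w_m$ are squares, so $0\le L_{nk}[w_m]\le\pi_{nk}$. By (1),

$$\sum_{m\in\mathcal H}L_{nk}[w_m]\ge(1-2\varepsilon)M\pi_{nk}.$$

Assumption 2 therefore bounds the subtracted term below by $\Gamma\ell\pi_{nk}$. With $W=\sum_n(1-\pi_{n,y_n})$, we obtain

$$\Gamma\ell\,W\le\sum_n\sum_{k\ne y_n}L_{nk}[\langle\xi^k_n,w_{\mathcal H}\rangle]. \tag{4}$$

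A mistake on item $n$ implies $\pi_{n,y_n}\le1/2$. Hence there are at most $2W$ mistakes.

### B.2 Bounding the Noise

Put $\tau=\Gamma\ell/2$. The univariate polynomial $\tau+x^{2t}/\tau^{2t-1}-x$ is nonnegative, and hence is a sum of squares. Since $L-L_{nk}$ is also a pseudo-measure,

$$L_{nk}[\langle\xi^k_n,w_{\mathcal H}\rangle]\le\tau\pi_{nk}+\tau^{1-2t}L[\langle\xi^k_n,w_{\mathcal H}\rangle^{2t}].$$

The functional $f\mapsto L[f(w_{\mathcal H})]$ is a pseudo-measure of mass one, however $\mathcal H$ was chosen. Substituting in (4) gives

$$W\le\tau^{-2t}\sum_{k=1}^K\Psi_t(\Xi^k).$$

Lemma 2 now proves (a) and (b).

In the exact game the functionals are measures, so we may instead use $x\le\tau+(x-\tau)_+$. Lemma 1 with $\theta=\Gamma/2$ gives $W\le Kn_\theta$ with probability at least $1-Ke^{-M}$. This proves (c) when $\Gamma^2\ell\ge1$. Otherwise the bound in (c) exceeds one. ∎

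## C Proof of Theorem 2

Constants in $O(\cdot)$ depend only on $K,\gamma,\varepsilon$. Apply Lemma 1 to $\Xi^0,\dots,\Xi^K$, with both $u$ and $-u$. With probability at least $1-(K+1)e^{-M}$,

$$\sum_{n\in\mathcal D}|\langle\xi_n^k,u\rangle|\le3\theta\ell|\mathcal D| \tag{5}$$

for all $0\le k\le K$, all $u\in[-1,1]^M$ and all item sets with $|\mathcal D|\ge n_\theta$. The rest of the proof is deterministic on this event.

### C.1 Step 3 Is Mostly Correct

Equip the affine polynomials with the semi-inner product $L[fg]$. Each $w_m$ has norm at most one. By Cauchy–Schwarz, each $L_{nk}$ has norm at most one as a linear functional on this space. Thus $L_{nk}[w_m]$ is an inner product of two vectors in the unit ball, one indexed by $(n,k)$ and one by $m$.

Grothendieck's inequality states that replacing signs by such vectors increases the maximum of a bilinear form by a factor less than two. We use it as in [18]. Applying (4) on $\mathcal D$ and then (5) gives

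$$\Gamma\ell W\le6K\theta\ell|\mathcal D|.$$

So the set $\mathcal E=\{n\in\mathcal D:z_n\ne y_n\}$ has size $O(\theta)|\mathcal D|$.

### C.2 Step 4 Removes Mostly Colluders

Let $\mathcal R$ be the set removed in a round. The choice of $j_n$ gives $\sum_{m\in\mathcal S}(\gamma-s_m)\ge\omega M$. Each retained annotator contributes at most $\omega/2$ to this sum. Bounding $|b_{nm}|$ by the assignment indicator and using (5) with $k=0$ gives

$$\omega M/2\le\sum_{m\in\mathcal R}(\gamma-s_m)\le2|\mathcal R|+3\theta M.$$

For small $\theta$, it follows that $|\mathcal R|\ge\omega M/8$. The algorithm therefore stops in Step 2, after at most $8/\omega$ removal rounds.

Let $\mathcal R'=\mathcal R\cap\mathcal H$. On $\mathcal D\setminus\mathcal E$, group the items by $j_n$ and apply (5) with Assumption 1. On $\mathcal E$, bound $|b_{nm}|$ by the assignment indicator. This yields

$$q|\mathcal D|\sum_{m\in\mathcal R'}s_m\ge\gamma q|\mathcal R'|\,|\mathcal D\setminus\mathcal E|-\ell|\mathcal E|-3(K+1)\theta\ell|\mathcal D|.$$

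Consequently,

$$\frac\omega2|\mathcal R'|\le\sum_{m\in\mathcal R'}(\gamma-s_m)\le O(\theta)M.$$

Choose $\theta$ small enough that at most $\omega M$ honest annotators are removed over all rounds.

### C.3 Clear Items Are Mostly Correct

At termination, suppose that at least $n_\theta$ clear items have a wrong winner. Sum the inequality in Step 1 over these items, taking $j=y_n$. Apply (5) to the honest votes and to the colluders' assignment indicators. We get

$$\gamma|\mathcal S|-\omega M\le|\mathcal S\cap\mathcal B|-\gamma|\mathcal S\cap\mathcal H|+3(K+1)\theta M.$$

For small $\theta$, this implies

$$2\gamma|\mathcal S\cap\mathcal H|-(1-\gamma)|\mathcal S\cap\mathcal B|\le2\omega M.$$

However, the left side is at least $[2\gamma(1-\varepsilon-\omega)-(1-\gamma)\varepsilon]M\ge3\omega M$. This is a contradiction.

There are thus fewer than $2n_\theta$ mistakes in total, and (3) gives the theorem. ∎

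## D Proof of Theorem 3

The attack disguises a few items of other classes as class 1. It then slightly distorts the true class-1 items so that every low-order trace of the disguise cancels.

### D.1 The Confusion Matrix

Define vectors $v,h\in\mathbb R^K$, padded with zeros, and a set of signs $\Sigma$:

$$\text{(i)}\quad v=\Big(\frac{1+\gamma}2,\frac{1-\gamma}2\Big),\quad h=(-\gamma,\gamma),\quad\Sigma=\{1\};$$

$$\text{(ii)}\quad v=\Big(\frac{1+2\gamma}3,\frac{1-\gamma}3,\frac{1-\gamma}3\Big),\quad h=(0,2\gamma,-2\gamma),\quad\Sigma=\{1,-1\}.$$

Put $k(1)=2$ and $k(-1)=3$. Column 1 of the confusion matrix is $v$, and column $k(\sigma)$ is $v+\sigma h$ for $\sigma\in\Sigma$. Every other column $k$ is the unit vector $e_k$. Assumption 1 holds in both cases.

Let $P_k$ be the collusion-free law of an item's response vector $x\in\{0,\dots,K\}^M$ given class $k$. Set $\psi(j)=h_j/v_j$ when $v_j>0$, and $\psi(j)=0$ otherwise, including for $j=0$. Then $|\psi|\le7\gamma$. Under $P_1$, the variables $\psi(x_m)$ are independent and centered, even conditionally on the assignment. Their variance is at most $49\gamma^2q$.

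Encode $\mathcal B$ by

$$\chi_m=1\quad(m\in\mathcal H),\qquad\chi_m=-(1-\beta)/\beta\quad(m\in\mathcal B).$$

For random $\mathcal B$, the $\chi_m$ are independent, centered and bounded by $1/\beta$. For $z\in\mathbb C$, define

$$F^\chi_z(x)=\prod_m\big(1+z\chi_m\psi(x_m)\big)=\sum_{S\subseteq[M]}z^{|S|}\chi_S\psi_S(x),$$

where a subscript $S$ denotes the product over $m\in S$.

For $\sigma\in\Sigma$, every factor of $F^\chi_\sigma$ is nonnegative. In case (i), the binding condition is $2\gamma(1-\beta)\le\beta(1-\gamma)$, which is exactly $\beta\ge\varepsilon^\star$. In case (ii), nonnegativity follows from $6\gamma\le\beta$. Hence $F^\chi_\sigma P_1$ is a probability law, under which the honest annotators respond as they would to class $k(\sigma)$.

### D.2 The Attack

We interpolate $F^\chi_\sigma$ from small imaginary values of $z$. As with classical complex Riesz products, imaginary values keep the products uniformly bounded.

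Let $\Lambda=7\sqrt\Delta/\beta\ge1$, and let $z_j=\mathrm ij/(p\Lambda)$ for $0\le j\le p$. Let $c_j$ be the Lagrange weights satisfying $\sum_jc_jz_j^k=1$ for $0\le k\le p$. Since $|1-z_j|\le\sqrt2$,

$$\sum_j|c_j|\le(\sqrt2\,p\Lambda)^p\sum_j\frac1{j!(p-j)!}\le(8\Lambda)^p.$$

Define

$$G^\chi=\sum_{\sigma\in\Sigma}\mathrm{Re}\sum_jc_jF^\chi_{\sigma z_j},\qquad\delta=\frac{(8\Lambda)^{-p}}{24}=\Theta(\Delta^{-p/2}).$$

Let $\iota(x)$ indicate that the item has at most $2\ell$ labels. By Markov's inequality, this event has probability at least $1/2$. On it,

$$|F^\chi_{\sigma z_j}|\le(1+1/\ell)^\ell\le e,$$

because each nontrivial factor has real part one and imaginary part at most $\ell^{-1/2}$ in modulus. Therefore $\iota\delta|G^\chi|\le1/4$ for every $\chi$, including $\chi=\mathbf 1$.

Under the attack, the response vector has the following law given its class:

$$\text{class }1:\qquad\big(1+\iota\delta G^{\mathbf 1}-\iota\delta G^\chi\big)P_1, \tag{6}$$

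$$\text{class }k(\sigma):\qquad(1-\iota\delta)P_{k(\sigma)}+\iota\delta F^\chi_\sigma P_1. \tag{7}$$

Other classes are unchanged. Both measures are nonnegative.

To see that the attack is admissible, condition on the assignment and integrate out the colluders' responses. Both $F_z^\chi$ and $F_z^{\mathbf 1}$ become $\prod_{m\in\mathcal H}(1+z\psi(x_m))$. The corrections in (6) therefore cancel, and (7) reduces to the honest marginal of $P_{k(\sigma)}$.

Thus (6) and (7) are probability laws under which the assignment and the honest responses have exactly their D&S distribution. The colluders implement the attack by sampling their responses from the corresponding conditional law.

### D.3 Proof of Part (a)

Average over the uniform class label. Given $\chi$, one item has law

$$P^\chi=Q+\frac1K\,\iota\rho^\chi P_1, \tag{8}$$

where

$$Q=\frac1K\Big(\sum_kP_k+\iota\delta G^{\mathbf 1}P_1-\iota\delta\sum_{\sigma\in\Sigma}P_{k(\sigma)}\Big)$$

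and

$$\rho^\chi=\delta\Big(\sum_{\sigma\in\Sigma}F^\chi_\sigma-G^\chi\Big)=\sum_Sg_{|S|}\chi_S\psi_S.$$

The coefficients are

$$g_k=\delta\Big(\sum_{\sigma\in\Sigma}\sigma^k\Big)\Big(1-\mathrm{Re}\sum_jc_jz_j^k\Big).$$

Interpolation gives $g_k=0$ for $k\le p$. In case (ii), $g_{p+1}=0$ as well, because $p+1$ is odd. For $k>p$, we have $|g_k|\le2\delta(1+8^p)\le1$. In summary,

$$g_k=0\quad(k<r),\qquad|g_k|\le1\quad(k\ge r). \tag{9}$$

In particular, $Q=\mathbb E_\chi P^\chi$ is a probability law. It satisfies

$$\frac1{2K}P_1\le Q\le\frac2K\sum_kP_k. \tag{10}$$

We take $\mathbf Q=Q^{\otimes N}$.

Conditioning on the assignment shows that $\iota\psi_S$ is orthogonal under $P_1$ to every function of fewer than $|S|$ coordinates. By (8) and (9), the marginals of $P^\chi$ of order less than $r$ do not depend on $\chi$. At $\chi=\mathbf 1$, (6) and (7) are the collusion-free laws. This proves (a).

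### D.4 Proof of Part (b)

We use the following form of Bonami's inequality [24]. If $\zeta_m$ are independent, centered and bounded by $B$, then for $J\ge2$,

$$\Big\|\sum_{|S|=k}a_S\zeta_S\Big\|_{L^J}\le(B\sqrt J)^k\Big(\sum_Sa_S^2\Big)^{1/2}. \tag{11}$$

It follows from the Rademacher case by Jensen's inequality, since each $\zeta_m$ is a conditional mean of a uniform $\pm B$ variable.

Let $J=M^\nu$, and fix a query $|f|\le1$. By (8),

$$Z_f:=\mathbb E_{P^\chi}f-\mathbb E_Qf=\frac1K\sum_{|S|\ge r}g_{|S|}\chi_S\,\mathbb E_{P_1}[f\iota\psi_S].$$

The functions $\psi_S$ are orthogonal, so Bessel's inequality gives

$$\sum_{|S|=k}\big(\mathbb E_{P_1}[f\iota\psi_S]\big)^2\le(49\gamma^2q)^k.$$

By (9) and (11), for large $M$,

$$\|Z_f\|_{L^J}\le\sum_{k\ge r}\big(\Lambda\sqrt{J/M}\big)^k=O(M^{-r/2+\eta/2}).$$

By Markov's inequality, $\mathbb E_Qf$ is a valid answer except with probability $e^{-J}$ over $\mathcal B$.

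Run the aggregator on these reference answers. Its queries and its final rule are then independent of $\mathcal B$. Average (6) and (7) over $\mathcal B$, using $\mathbb E_\chi F^\chi_1=1$. The joint law of the response vector and the event $y=1$ dominates $P_1/(2K)$. For $y=2$, it dominates $\iota\delta P_1/K$. Every rule independent of $\mathcal B$ therefore has average error at least $\delta/(2K)$.

The probability that some reference answer is invalid, or that $|\mathcal B|>\varepsilon M$, is at most $e^{-J/2}+e^{-2(\varepsilon-\beta)^2M}=o(\delta)$. Hence some admissible $\mathcal B$, with valid answers, gives expected error at least $\delta/(4K)$.

### D.5 Proof of Part (c)

Let $u^\chi=dP^\chi/dQ-1$. The expansion

$$\frac{d\mathbf P}{d\mathbf Q}=\sum_{I\subseteq[N]}\mathbb E_\chi\prod_{n\in I}u^\chi(x_n)$$

is orthogonal in $L^2(\mathbf Q)$. Terms with $|I|>J$ are orthogonal to every statistic of degree at most $J$. Thus

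$$|\mathbb E_{\mathbf P}f-\mathbb E_{\mathbf Q}f|^2\le\mathrm{Var}_{\mathbf Q}(f)\sum_{1\le j\le J}\binom Nj\big\|\mathbb E_\chi(u^\chi)^{\otimes j}\big\|_{L^2(Q^j)}^2.$$

By (8), (10), $\iota\le1$ and $K\ge2$, the squared norm is at most

$$\big\|\mathbb E_\chi(\rho^\chi)^{\otimes j}\big\|^2_{L^2(P_1^j)}=\mathbb E\,\kappa^j.$$

Here $\chi'$ is an independent copy of $\chi$, and

$$\kappa=\mathbb E_{P_1}[\rho^\chi\rho^{\chi'}]=\sum_{|S|\ge r}g_{|S|}^2\,(\mathbb E_{P_1}\psi^2)^{|S|}\chi_S\chi'_S.$$

Apply (11) to the variables $\chi_m\chi'_m$. There are at most $M^k$ sets of size $k$, so

$$\|\kappa\|_{L^J}\le\sum_{k\ge r}\big(\Lambda^2\sqrt{J/M}\big)^k=O(M^{-r/2+3\eta/4}).$$

The sum over $j$ is at most $\exp(N\|\kappa\|_{L^J})-1=o(1)$, which proves (c).

### D.6 Proof of Part (d)

Write $b_{nm}=b_{nm}(2,1)$ and $\delta'=\delta/K$. Run the aggregator and form

$$\mathcal D=\Big\{n:\widehat y_n=2,\ \sum_mb_{nm}\le0\Big\},\qquad T=\sum_m\Big(\sum_{n\in\mathcal D}b_{nm}\Big)_+-\frac{\gamma\ell}4|\mathcal D|.$$

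The test declares $\mathbf P$ if $T\ge\gamma\ell\delta'N/50$.

**Under $\mathbf Q$.** Whatever the aggregator returns,

$$T\le\max_{w\in\{0,1\}^M}\sum_nV_n(w),\qquad V_n(w)=\mathbb I[\langle b_n,\mathbf 1\rangle\le0]\,\big(\langle b_n,w\rangle-\gamma\ell/4\big)_+.$$

Under each $P_k$, the entries of $b_n$ are i.i.d. If their mean is nonpositive, then so is that of every summand of $\langle b_n,w\rangle$. Otherwise, on the event in the indicator, bound $\langle b_n,w\rangle$ by $-\langle b_n,\mathbf 1-w\rangle$, whose summands have nonpositive means.

In both cases, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathbb E_{P_k}e^{\gamma V_n(w)/8}\le1+e^{-\Delta/64}.$$

Since $V_n\ge0$, (10) bounds the same expectation under $Q$ by $1+2e^{-\Delta/64}$. A union bound over $w$ shows that, with probability at least $1-e^{-M}$,

$$T\le\frac{16}\gamma\big(M+Ne^{-\Delta/64}\big).$$

This is below the test threshold when $\Delta\ge C$ and $N\ge CM\Delta^{p/2-1}$, for large enough $C$.

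**Under $\mathbf P$.** With probability $1-o(1)$, we have $|\mathcal B|\le\varepsilon M$ and $\bar\chi:=M^{-1}\sum_m\chi_m\le1/4$. Condition on such a set $\mathcal B$.

Let $\mathcal F=\{n:y_n=2,\ \sum_mb_{nm}\le0\}$. Under $F_1^\chi P_1$, the sum $\sum_mb_{nm}$ has mean $-\gamma\ell(1-2\bar\chi)\le-\gamma\ell/2$ and variance at most $\ell$. By (7) and Chebyshev's inequality,

$$\Pr(n\in\mathcal F)\ge\delta'(1/2-4/\Delta)\ge\delta'/3.$$

The items are independent and $\delta'N\to\infty$. Hence $|\mathcal F|\ge\delta'N/4$ with probability $1-o(1)$.

Let $H_n=\sum_{m\in\mathcal H}b_{nm}$. Its mean is at least $\gamma\ell/2$ given $y_n=2$, and at least $-3\gamma\ell$ given any other class. Put

$$U_n=\big(|H_n-\mathbb E[H_n\mid y_n]|-\gamma\ell/8\big)_+.$$

The exponential-moment bound with parameter $\gamma/16$ gives $\mathbb EU_n\le(32/\gamma)e^{-\Delta/256}$. For large $C$, it follows that $\sum_nU_n\le\gamma\ell\delta'N/1000$ with probability at least $0.9$.

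Choose $c$ so that $c\Delta^{-p/2}\le\delta'/4000$. Then $\mathsf{err}\le\delta'/400$ with probability at least $0.9$.

The set $\mathcal D$ contains every correctly labeled item of $\mathcal F$, and each of its items outside class 2 is a mistake. On the events above,

$$T\ge\sum_{n\in\mathcal D}\Big(H_n-\frac{\gamma\ell}4\Big)\ge\frac{\gamma\ell}8|\mathcal F|-4\gamma\ell N\,\mathsf{err}-\sum_nU_n\ge\frac{\gamma\ell\delta'N}{50}.$$

The test therefore has advantage at least $0.8-o(1)$. ∎

## E Proofs of Corollaries 1 and 2

**Corollary 1.** The upper bounds follow from Theorem 1, and the minimax lower bound follows from Remark 1.

For the computational lower bound, apply Theorem 3 with $p=2t$, taking $\beta=\varepsilon^\star$ in case (i) and $\beta=6\gamma$ in case (ii). Then $1<a<r/2$. By part (d), it suffices to express the testing problem in the form of Hypothesis 1.

Use a channel with $\lfloor2\ell\rfloor$ input bits, which indicate membership in $\mathcal B$. It draws $i$ uniformly from $\{0,\dots,\lfloor2\ell\rfloor\}$. It then outputs $i$ and the responses, under the attack, to one item assigned to the first $i$ indices.

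This channel does not depend on $M$. Its output has the same support for every input, since $P^\chi$ dominates $\sum_kP_k/(2K)$ and is supported there. By (8) and (9), any $r-1$ input bits are independent of the output.

With high probability, $O(\ell N)$ channel samples contain $N$ samples for each value of $i$. To generate an item, draw its number of labels from $\mathrm{Binomial}(M,q)$. If this number is at most $2\ell$, use a fresh channel sample of that size. Otherwise, simulate a collusion-free item.

This maps planted samples to $\mathbf P$ and null samples to $\mathbf Q$, up to $o(1)$ in total variation. A polynomial-time aggregator with error below $c\Delta^{-t}$ for all large $M$ would therefore contradict Hypothesis 1. ∎

**Corollary 2.** Put $\varepsilon'=(1+2\varepsilon)/4$. By Hoeffding's inequality for sampling without replacement, a panel contains more than $\varepsilon'\ell$ colluders with probability at most $e^{-2(\varepsilon'-\varepsilon)^2\ell}$. For the other panels, apply Theorem 1(c) with $M=\ell$, $N=d$, tolerated fraction $\varepsilon'$ and $\Gamma=(1-2\varepsilon')\gamma$. Averaging over panels gives the bound. ∎

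## F Proof of Lemma 1

The entries of $\Xi$ are centered, bounded by two, and have variance at most $q$. For $u\in\{\pm1\}^M$ and $s=\theta/2$, we therefore have $\mathbb Ee^{s\langle\xi_n,u\rangle}\le e^{s^2\ell}$. Hence

$$\mathbb E\exp\Big(s\sum_n(\langle\xi_n,u\rangle-\theta\ell)_+\Big)\le\big(1+e^{-\theta^2\ell/4}\big)^N.$$

By Markov's inequality and (3), the claimed bound fails for this $u$ with probability at most $e^{-2M}$. Take a union bound over the $2^M$ sign vectors. Convexity extends the bound to the whole cube. ∎

## G Proof of Lemma 2

Substitute $w=(\mathbf 1+u)/2$, so that $u_m^2=1$. The polynomial

$$\tfrac12\langle\xi,\mathbf 1\rangle^{2t}+\tfrac12\langle\xi,u\rangle^{2t}-\langle\xi,w\rangle^{2t}$$

is a nonnegative univariate polynomial in $\langle\xi,u\rangle$, and hence is a sum of squares. Evaluation at $u=\mathbf 1$ is itself a pseudo-measure. Therefore

$$\Psi_t(\Xi)\le\Psi^\pm_t(\Xi):=\sup_L\sum_nL[\langle\xi_n,u\rangle^{2t}].$$

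### G.1 The Case $t=1$

Nesterov's theorem [25] states that the semidefinite relaxation of maximizing a positive semidefinite quadratic form over sign vectors exceeds the optimum by a factor at most $\pi/2$. Applied to $\Xi^\top\Xi$, it gives $\Psi_1^\pm\le(\pi/2)Y^2$, where

$$Y=\max_{u\in\{\pm1\}^M}\|\Xi u\|_2=\sup_{\|z\|_2\le1}\sum_m|\langle z,\Xi_{\cdot m}\rangle|.$$

The summands are independent, and each has mean at most $\sqrt q$. Symmetrization and contraction [26, Lemma 6.3 and Theorem 4.12] each cost a factor two. With independent signs $\sigma_m$, they give

$$(\mathbb EY^2)^{1/2}\le M\sqrt q+4\Big(\mathbb E\Big\|\sum_m\sigma_m\Xi_{\cdot m}\Big\|_2^2\Big)^{1/2}\le\sqrt{M\ell}+4\sqrt{N\ell}.$$

### G.2 General $t$

The map $\xi\mapsto L[\langle\xi,u\rangle^{2t}]$ is convex, because its second derivative in direction $v$ is

$$2t(2t-1)\,L\big[(\langle\xi,u\rangle^{t-1}\langle v,u\rangle)^2\big]\ge0.$$

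By Jensen's inequality, we may replace $\Xi$ by its difference with an independent copy. A row $\zeta$ of this difference has independent symmetric entries. They are bounded by two and are nonzero with probability at most $2q$.

Modulo $u_m^2=1$, expand

$$\langle\zeta,u\rangle^t=\sum_{|S|\le t}a_S(\zeta)\,u_S.$$

By the multinomial theorem, $a_S$ is $\zeta_S$ times a polynomial in the squares $\zeta_m^2$, and

$$|a_S|\le t!\,|\zeta_S|\,\|\zeta\|_2^{t-|S|}.$$

Sign symmetry gives $\mathbb Ea_Sa_{S'}=0$ for $S\ne S'$. The number of nonzero coordinates outside $S$ is independent of $\zeta_S$ and is dominated by a binomial variable of mean at most $2\ell$. Hence $\mathbb Ea_S^2\le C_tq^{|S|}\ell^{t-|S|}$.

Define the vectors $\bar a=(M^{|S|/2}a_S)_S$ and $\bar u=(M^{-|S|/2}u_S)_S$. Then

$$\langle\zeta,u\rangle^t=\langle\bar a,\bar u\rangle,\qquad\|\bar u\|_2^2\le e,$$

and

$$\|\mathbb E\bar a\bar a^\top\|\le C_t\ell^t,\qquad\|\bar a\|_2^2\le C_tM^t\|\zeta\|_2^{2t}.$$

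The matrix $L[\bar u\bar u^\top]$ is positive semidefinite with trace at most $e$. The supremum to be bounded is therefore at most $e\|\sum_n\bar a_n\bar a_n^\top\|$.

For independent positive semidefinite matrices $T_n$ of order $D\ge2$, the matrix Rosenthal inequality [27] states that

$$\mathbb E\Big\|\sum_nT_n\Big\|\le2\Big\|\sum_n\mathbb ET_n\Big\|+C\log D\cdot\mathbb E\max_n\|T_n\|.$$

Here $D\le(M+1)^t$, and binomial tail bounds give $\mathbb E\max_n\|\zeta_n\|_2^{2t}\le C_t(\ell+\log N)^t$. Consequently,

$$\mathbb E\Psi_t\le C_t\big(N\ell^t+M^t(\ell+\log N)^t\log M\big)\le C'_t\ell^t\big(N+M^t\log^{t+1}(MN)\big).\qquad∎$$
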